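# Learner-robust tests for high-dimensional partially linear models and their dimension limit under normal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-form tests for a $p$-dimensional coefficient in a partially linear model keep their level when a machine learning estimate of the nuisance function is accurate. We study what is possible when nothing is assumed about this estimate under the null hypothesis. We assume instead that the tested covariates have bounded moments in every direction and contain an independent normal component of known variance. We construct a moment-matrix test whose type-I error bound holds for every nuisance function and every learner. For standard normal covariates, a fixed signal strength and a learner that is accurate under the alternative, both error probabilities vanish when $p=o(N^{1+1/k})$. Here $N$ is the sample size and $k$ is an explicit even index, assumed finite. For almost all values of the signal strength and the known variance, we prove a matching lower bound for all tests, with no logarithmic gap. Thus the range $p=o(N^2)$ of quadratic-form tests shrinks to at most $p=O(N^{3/2})$. The index is infinite, and testing is impossible at every sample size, exactly when the error has a large enough normal component. The index is 2 for bounded errors and takes every even value for Laplace errors.

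## 1 Introduction

Consider a response $Y$, covariates of interest $X\in\mathbb R^p$ and nuisance covariates $Z\in\mathbb R^q$, linked by the partially linear model
$$
Y=X^\top\beta+g(Z)+\epsilon,\qquad \epsilon\text{ independent of }(X,Z). \tag{1.1}
$$
The function $g$ is unknown. The error law $F$ is also unknown, with mean zero and a finite fourth moment. From $N$ independent observations we wish to test
$$
\mathbb H_0:\beta=0\qquad\text{versus}\qquad \mathbb H_1:\beta\ne0. \tag{1.2}
$$

For dense alternatives, the standard tools are the quadratic-form statistics of Zhong and Chen (2011). Chen et al. (2023) and Yang et al. (2022) allowed a sparse high-dimensional linear nuisance function. Shi et al. (2023) allowed a general $g$, fitted by a black-box learner on half of the sample. When $X\sim N(0,I_p)$, their test detects a signal of fixed size if $p=o(N^2)$. Beyond this range the minimax separation no longer tends to zero, even without a nuisance function, if the error variance is unknown (Verzelen, 2012; Carpentier et al., 2020).

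Two findings of Shi et al. (2023) suggest that the accuracy of the learner might be dispensable. Their Remark 2.1 shows that the required accuracy becomes milder as $p$ grows. Their Theorem 2.3 shows that power can survive an inconsistent learner. However, their null distribution rests on their Assumptions 2.3 and 2.5, which ask for a small bias and consistency. We ask how far their results extend when these two assumptions are removed. We call a test *learner-robust* if its level is guaranteed for every $g$ and every learner.

Existing results do not settle this question. Shah and Peters (2020) showed that conditional independence cannot be tested without some restriction on the null hypothesis. Zhu and Bradic (2017) allowed a dense linear $g$, but relied on a sparse regression of $X$ on $Z$. The structure-agnostic theory of Balakrishnan et al. (2023), Jin et al. (2025), Gu (2026) and Hu and Simchi-Levi (2026) concerns scalar targets. It expresses the optimal error in terms of given bounds on the learners' errors.

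We restrict neither the complexity of $g$ nor that of $\mathbb E(X\mid Z)$. Apart from moment bounds, we assume only that $X$ contains normal noise of known variance that is independent of $Z$. For alternatives with $X\sim N(0,I_p)$ and a fixed signal strength, we show that learner-robust testing has the dimension limit
$$
p\asymp N^{1+1/k},\qquad k\in\{2,4,6,\dots\},
$$
or else is impossible. The index $k$ is the first order at which a certain moment problem has no solution. The upper bound needs an accurate learner under the alternative only. The lower bound holds even if $g$ is known under the alternative, and it matches outside a Lebesgue-null set of parameter values. Hence the exponent 2 is replaced by one of $3/2,\ 5/4,\ 7/6,\dots$, and all of these occur.

Several ingredients have earlier sources.

- Non-normality is known to help separate causation from confounding (Hoyer et al., 2008).
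- Moment matrices and quadrature for normal mixtures appear in Lindsay (1989) and Wu and Yang (2020).
- Kong and Valiant (2018) used unbiased polynomial statistics with fewer observations than dimensions.
- Diakonikolas et al. (2017) matched moments along a hidden direction to obtain statistical query bounds.
- Hiding a variable inside $Z$ follows Robins and Ritov (1997) and Shah and Peters (2020).

The main new tool is Lemma S4. It compares two hidden-direction mixtures in total variation at the sharp scale, although both may be far from pure noise.

Section 2 introduces the test and studies its errors. Section 3 gives the lower bounds and evaluates the index. Section 4 discusses limitations. The proofs are in the Supplementary Material.

**Notations.** For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For random variables, $\|\cdot\|_m$ is the $L_m$ norm. We write $A\succeq0$ if $A$ is positive semidefinite, $A\succ0$ if it is positive definite, and $\mathrm{eig}_{\min}(A)$ for its smallest eigenvalue. The constants $c,C$ may change from line to line and never depend on $N,p,q$.

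## 2 Moment-matrix test statistics and their properties

Suppose that $X$ contains independent normal noise of variance $\lambda$. Under $\mathbb H_0$, the residual $R=Y-\hat g(Z)$ is independent of this noise, whatever $\hat g$ is. Therefore every projection of $X$ retains its normal component after conditioning on $R$. If this component is removed from the conditional moments, what remains must be a moment sequence. Our test checks this property.

Fix an integer $j\ge1$ and let $N\ge 4j+2$. Fit $\hat g$ by any method on half of the data. From the other half take disjoint blocks $\mathcal B_0,\dots,\mathcal B_{2j}$ of size $n=\lfloor N/(4j+2)\rfloor$. Put
$$
\bar V_a=\frac1n\sum_{i\in\mathcal B_a}\tanh(R_i)X_i,\qquad a=1,\dots,2j.
$$
With $\zeta\sim N(0,I_p)$ and $\mathrm i=\sqrt{-1}$, define the real polynomials
$$
W_m(x;v_1,\dots,v_m)=\mathbb E\prod_{a=1}^m v_a^\top(x+\mathrm i\sqrt\lambda\,\zeta).
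$$
For example, $W_0=1$, $W_1=v_1^\top x$ and $W_2=(v_1^\top x)(v_2^\top x)-\lambda v_1^\top v_2$. For a weight function $w:\mathbb R\to[0,1]$, let
$$
\hat\mu_m(w)=\frac1n\sum_{i\in\mathcal B_0}w(R_i)W_m(X_i;\bar V_1,\dots,\bar V_m),\qquad
\hat H(w)=\{\hat\mu_{a+b}(w)\}_{0\le a,b\le j}. \tag{2.1}
$$
The entry $\hat\mu_1$ is a split-sample quadratic-form statistic, and the later entries are its higher-order analogues.

Let $w_1,w_2,\dots$ enumerate the functions $(1-|x-s|/t)_+$ with $s$ and $t>0$ rational. The test is
$$
\phi_j=I\left[\mathrm{eig}_{\min}\{\hat H(w_l)\}<-l\,r_N^{1/4}\text{ for some }l\le N\right],
\qquad r_N=\frac1N\Big(1+\frac pN\Big)^{2j}. \tag{2.2}
$$
It uses one fit of the learner and depends only on $\lambda$ and $j$. Note that $r_N\to0$ if $N\to\infty$ and $p=o(N^{1+1/(2j)})$.

### 2.1 Type-I error

**Assumption 2.1.** For a known $\lambda>0$, we have $X=M+\sqrt\lambda\,\xi$, where $\xi\sim N(0,I_p)$ is independent of $(M,Z,\epsilon)$.

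**Assumption 2.2.** For all $a\in\mathbb R^p$, $\|a^\top X\|_{4j}\le K\|a\|$.

Neither $M$ nor $\xi$ is observed, and $M$ may depend on $Z$ in any way. Both assumptions hold if $(X,Z)$ is centred normal with covariance eigenvalues between $\lambda$ and a constant. They also hold for nonlinear regressions of $X$ on $Z$ with normal errors of covariance at least $\lambda I_p$, subject to the moment bound.

**Theorem 2.1.** *Under $\mathbb H_0$ and Assumptions 2.1 and 2.2, for every $g$ and every learner,*
$$
\mathbb E\phi_j\le Cr_N^{1/2},
$$
*where $C$ depends only on $j,\lambda,K$. For $j=1$, Assumption 2.1 may be replaced by $\mathrm{Cov}(X\mid Z)\succeq\lambda I_p$ almost surely.*

In particular, the first test of the family needs no normality for its level.

### 2.2 Power analysis

Let $T\sim N(0,1)$ be independent of $\epsilon\sim F$. For $\theta>0$, let $f_\theta$ be the density of $\theta T+\epsilon$. For $\kappa\ge0$, put $\Psi(x)=e^{\kappa x^2/2}f_\theta(x)$. Define the index
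$$
k(\theta,\kappa)=\min\Big\{2j:\ \{\Psi^{(a+b)}(x)\}_{0\le a,b\le j}\not\succeq0\text{ for some }x\in\mathbb R\Big\}, \tag{2.3}
$$
with $\min\emptyset=\infty$. Thus $k=2$ means that $\Psi$ is not log-convex.

Let $\mathscr L(\theta,\kappa)$ be the family of alternatives (1.1) in which $\epsilon\sim F$ and $X\sim N(0,\Sigma)$, with $\lambda I_p\preceq\Sigma\preceq K^2I_p$ and
$$
\beta^\top\Sigma\beta=\theta^2,\qquad
\frac{\beta^\top\Sigma^3\beta-\lambda\beta^\top\Sigma^2\beta}{(\beta^\top\Sigma^2\beta)^2}\le\kappa. \tag{2.4}
$$
The dependence between $X$ and $Z$ is arbitrary. If $\Sigma=I_p$, the ratio in (2.4) equals $(1-\lambda)/\theta^2$.

**Theorem 2.2.** *Suppose that $k(\theta,\kappa)\le2j$. There are constants $\delta_0,C>0$, depending only on $F,\theta,\kappa,\lambda,K,j$, such that every law in $\mathscr L(\theta,\kappa)$ satisfies*
$$
\mathbb E(1-\phi_j)\le \Pr\{\|\hat g(Z)-g(Z)\|_2>\delta_0\}+Cr_N^{1/2}.
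$$
*The norm is computed conditionally on the training half.*

The learner needs no rate of convergence. Its error only has to fall below a constant under the alternative.

### 2.3 Power enhancement

For sparse $\beta$, screening removes the polynomial restriction on $p$. Let $t_N=C_0\{\log(pN)/n\}^{1/2}$, where $C_0$ is a large absolute constant. Set to zero the coordinates of $\bar V_1$ whose absolute value is below $t_N$, and project the result onto the unit ball. Call this vector $\tilde v$. Define $\tilde\phi_j$ by (2.1) and (2.2), with every $\bar V_a$ replaced by $\tilde v$ and with $r_N$ replaced by $1/N$.

**Theorem 2.3.** *Under $\mathbb H_0$ and Assumptions 2.1 and 2.2, $\mathbb E\tilde\phi_j\le CN^{-1/2}$ for every $p$, $g$ and learner.*

*Under the conditions of Theorem 2.2, suppose further that $\Sigma=I_p$ and that $\beta$ has at most $s$ nonzero entries, where $s\log(pN)=o(N)$. Then, for some constant $\delta_0>0$,*
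$$
\mathbb E(1-\tilde\phi_j)\le\Pr\{\|\hat g(Z)-g(Z)\|_2>\delta_0\}+o(1).
$$

The next section shows that no such improvement exists for dense $\beta$.

## 3 Lower bounds for learner-robust tests

Fix $F$, $\theta>0$ and $\lambda\in(0,1)$. Throughout this section,
$$
\kappa=(1-\lambda)/\theta^2.
$$
Fix also any function $g$ and any law of $Z$ whose first coordinate has no atoms. Let $P_\beta$ be the law (1.1) with $X\sim N(0,I_p)$ independent of $Z$. For a test $\phi$ based on all $N$ observations, let $\bar\pi(\phi)$ be its power under $P_\beta$, averaged uniformly over $\|\beta\|=\theta$. The test may depend on $g,F,\theta,\lambda$ and the law of $Z$.

### 3.1 Theoretical properties

The index (2.3) is nondecreasing in each argument, as shown in Section S1. Define its left limit
$$
k_-(\theta,\kappa)=\sup\{k(\theta',\kappa'):0<\theta'<\theta,\ 0<\kappa'<\kappa\}.
$$
We always have $2\le k_-\le k$. Along each line of slope one, $1/k$ is monotone and has at most countably many jumps. By Fubini's theorem, $k_-=k$ for Lebesgue-almost every $(\theta,\kappa)$, and hence for almost every $(\theta,\lambda)$.

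**Theorem 3.1.** *(i) Let $k$ be an even positive integer with $k\le k_-(\theta,\kappa)$. There is a family $\mathcal N$ of null laws such that every test satisfies*
$$
\bar\pi(\phi)\le\sup_{P\in\mathcal N}\mathbb E_P\phi+C\Big(\frac{N^{k+1}}{p^k}\Big)^{1/4}. \tag{3.1}
$$
*Every law in $\mathcal N$ has the following properties.*

- *The covariate $Z$ has the given law, and the error is $N(0,\sigma_0^2)$ and independent of $(X,Z)$.*
- *Assumption 2.1 holds, and Assumption 2.2 holds for each $j$ with a constant $K_j$.*
- *The nuisance function $g_0$ satisfies $\mathbb E\{g_0(Z)-g(Z)\}^4\le C$, and $g_0-g$ is infinitely differentiable.*

*The constants $C$, $\sigma_0>0$ and $K_1,K_2,\dots$ depend only on $F,\theta,\lambda,k$.*

*(ii) Suppose that $k(\theta,\kappa)=\infty$. For all $N$, $p$ and $\|\beta\|=\theta$, the power of any test at $P_\beta$ is at most its size over the null laws that satisfy Assumption 2.1 and have $X\sim N(0,I_p)$.*

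The laws in part (i) have covariance eigenvalues bounded away from zero and infinity, and bounded fourth moments in every direction. They therefore satisfy Assumptions 2.1, 2.2 and 2.4 of Shi et al. (2023). Their Assumption 2.6 also holds, for instance, if $g$ and the learner are bounded. Only their two accuracy assumptions are given up.

The choice $k=2$ is always allowed. Hence, for every $F$ and every fixed $\theta$, a test with average power tending to one when $p/N^{3/2}\to\infty$ has size tending to one over $\mathcal N$. Combining Theorems 2.1, 2.2 and 3.1 gives the exact limit.

**Corollary 3.1.** *Suppose that $k_-(\theta,\kappa)=k(\theta,\kappa)=k<\infty$. Let the null class be given by Assumptions 2.1 and 2.2, with $j=k/2$ and $K$ a sufficiently large constant. Let $N\to\infty$.*

*(i) If $p/N^{1+1/k}\to0$ and the learner is $L_2$-consistent for $g$ uniformly over the laws $P_\beta$ with $\|\beta\|=\theta$, then $\phi_j$ has size tending to zero and power tending to one uniformly over these laws.*

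*(ii) If $p/N^{1+1/k}\to\infty$, then every test of level $\alpha$ has $\bar\pi(\phi)\le\alpha+o(1)$.*

### 3.2 Determination of the index

**Theorem 3.2.** *Write $k=k(\theta,\kappa)$ and $k_-=k_-(\theta,\kappa)$.*

*(i) We have $k=\infty$ if and only if $F=F_0*N\{0,\theta^2\lambda/(1-\lambda)\}$ for some law $F_0$.*

*(ii) If $F=N(0,\sigma^2)$ with $\sigma^2<\theta^2\lambda/(1-\lambda)$, or if $F$ has bounded support, then $k=k_-=2$.*

*(iii) Let $F$ have density $e^{-|x|}/2$. For every $\theta>0$ there is a sequence $1=\lambda_0>\lambda_1>\cdots$, tending to zero, such that $k=k_-=2j$ whenever $\lambda_j<\lambda<\lambda_{j-1}$.*

*(iv) For the same $F$, there are $c,C,j_0>0$, depending only on $\lambda$, such that for all $j\ge j_0$,*
$$
k\le2j\quad\text{if }\theta\ge e^{-cj},\qquad\qquad k_->2j\quad\text{if }\theta\le e^{-Cj}.
$$

By part (iii), a single error law produces all the exponents $3/2,\ 5/4,\ 7/6,\dots$

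Part (iv) gives a signal threshold. Take Laplace errors and $p=\lfloor N^{1+\gamma}\rfloor$ with $\gamma>0$ small and fixed. Apply part (iv) with $j=\lfloor1/(4\gamma)\rfloor$ and with $j=\lceil1/\gamma\rceil$. Given a consistent learner, every fixed $\theta\ge e^{-c'/\gamma}$ is detected by a learner-robust test. No fixed $\theta\le e^{-C'/\gamma}$ can be detected by such a test, once $K$ is large enough. In contrast, under the accuracy assumptions of Shi et al. (2023), the detectable signal is of order $p^{1/4}N^{-1/2}$, which tends to zero.

## 4 Discussions and conclusions

The accuracy assumptions in black-box tests of (1.2) can be replaced by an assumption on the noise in $X$, unless the error has a large normal component. For dense signals and standard normal covariates, the dimension limit then falls from $N^2$ to $N^{1+1/k}$. Sparse signals remain detectable in ultrahigh dimension.

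The sharp result concerns a fixed signal strength and identity covariance under the alternative. Theorem 2.2 allows other covariance matrices, but we do not claim optimality for each of them. The exact limit is also left open at the exceptional parameters where $k_-<k$. The test requires a valid lower bound $\lambda$ on the noise variance in $X$. Its thresholds were chosen for the proofs, and we have not studied its numerical performance.

## Supplementary Material

### S1 The moment functional

Define a linear functional $L_x^{\theta,\kappa}$ on polynomials in $y$ by
$$
\sum_{m\ge0}\frac{z^m}{m!}L_x^{\theta,\kappa}(y^m)=e^{\kappa z^2/2}\,\frac{f_\theta(x-z)}{f_\theta(x)}. \tag{S.1}
$$
Let $H_j(x)=\{L_x^{\theta,\kappa}(y^{a+b})\}_{0\le a,b\le j}$. From (S.1),
$$
L_x^{\theta,\kappa}\{(\kappa x-y)^m\}=\Psi^{(m)}(x)/\Psi(x).
$$
Hence the matrix in (2.3) is congruent to $H_j(x)$. In particular, $k(\theta,\kappa)>2j$ if and only if $L_x^{\theta,\kappa}(Q^2)\ge0$ for all $x$ and all real polynomials $Q$ of degree at most $j$.

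In scalar expressions, $\zeta$ denotes an independent $N(0,1)$ variable. Let $\varphi_s$ be the $N(0,s)$ density. For $\kappa'\le\kappa$, $\theta'<\theta$ and every polynomial $P$, comparison of generating functions gives
$$
L_x^{\theta,\theta^{-2}}(P)=\mathbb E\{P(T/\theta)\mid\theta T+\epsilon=x\}, \tag{S.2}
$$
$$
L_x^{\theta,\kappa}(P)=\mathbb E\,L_x^{\theta,\kappa'}\{P(y+\sqrt{\kappa-\kappa'}\,\zeta)\}, \tag{S.3}
$$
$$
f_\theta(x)L_x^{\theta,\kappa}(P)=\int f_{\theta'}(t)L_t^{\theta',\kappa}(P)\,\varphi_{\theta^2-\theta'^2}(x-t)\,dt. \tag{S.4}
$$
By (S.3) and (S.4), the index is nondecreasing in both arguments.

**Lemma S1.** *Suppose that $k(\theta',\kappa')\ge2j$ and $\kappa>\kappa'$. Then the matrices $H_{j-1}(x)$ at $(\theta',\kappa)$ are positive definite. Moreover, there is a pair $(A,U)$ such that $U$ has density $f_{\theta'}$, all moments of $A$ are finite, and*
$$
\mathbb E(A^m\mid U=x)=L_x^{\theta',\kappa}(y^m),\qquad 0\le m\le2j-1.
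$$

*Proof.* Let $Q$ be monic of degree $d\le j-1$. Put $s=\kappa-\kappa'$ and $\tilde Q(y)=\mathbb EQ(y+\sqrt s\,\zeta)$. The Hermite expansion in $\zeta$ gives
$$
\mathbb EQ(y+\sqrt s\,\zeta)^2=\sum_{a=0}^d\frac{s^a}{a!}\{\tilde Q^{(a)}(y)\}^2.
$$
Apply $L_x^{\theta',\kappa'}$. Every term is nonnegative, and the last equals $s^dd!$. By (S.3), $L_x^{\theta',\kappa}(Q^2)\ge s^dd!$, so $H_{j-1}(x)\succ0$. Its determinant is the product of the squared norms of the monic orthogonal polynomials. Hence $\det H_{j-1}(x)\ge c$ uniformly in $x$.

Write $\mu_m(x)=L_x^{\theta',\kappa}(y^m)$. We use Gaussian quadrature (Schmüdgen, 2017, Chapter 9). If $\mu_0=1$ and $H_{j-1}\succ0$, there is a probability law on $j$ points with moments $\mu_0,\dots,\mu_{2j-1}$. Its atoms are the roots of the monic polynomial of degree $j$ whose lower coefficients are $-H_{j-1}^{-1}(\mu_j,\dots,\mu_{2j-1})^\top$. The atoms and weights are continuous in the moments.

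Take this law as the conditional law of $A$ given $U=x$. Cramer's rule and Cauchy's bound on polynomial roots give
$$
|A|\le C\Big\{1+\max_{m<2j}|\mu_m(U)|\Big\}^j.
$$
By (S.1) and (S.2), each $\mu_m(x)$ is the conditional expectation of a fixed polynomial in $T$, given $\theta'T+\epsilon=x$. Jensen's inequality shows that $\mu_m(U)$ has all moments, and hence so does $A$. ∎

### S2 Proofs of Theorems 2.1–2.3

We condition on the training half. Put $v=\mathbb E\{\tanh(R)X\}$. For a fixed vector $v'$, let $H(w,v')$ be the matrix with entries
$$
\mathbb E\{w(R)W_{a+b}(X;v',\dots,v')\},\qquad 0\le a,b\le j.
$$
Since $W_m$ is multilinear and the blocks are independent, $\mathbb E\hat H(w)=H(w,v)$.

**Lemma S2.** *Under Assumption 2.2, if $r_N\le1$, then $\mathbb E\|\hat H(w)-H(w,v)\|^2\le Cr_N$ for all $w:\mathbb R\to[0,1]$.*

*Proof.* Write $\bar V_a=v+\eta_a$. We have $\|v\|\le K$, $\mathrm{Cov}(\eta_a)\preceq K^2I_p/n$ and $\mathbb E\|X\|^{4j}\le K^{4j}p^{2j}$.

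By Wick's formula, $\hat\mu_m(w)$ is a sum over the partial matchings of $\{1,\dots,m\}$. Each summand is a product of independent factors. A matched pair contributes $-\lambda\bar V_a^\top\bar V_b$, and the unmatched set $D$ contributes
$$
A_D=\frac1n\sum_{i\in\mathcal B_0}w(R_i)\prod_{a\in D}\bar V_a^\top X_i.
$$
All factors have bounded means. It therefore suffices to bound each variance by $Cr_N$.

For a matched pair, the variance is at most $C(1/n+p/n^2)$. For $A_D$, put $d=|D|\le2j$ and condition on all the $\bar V_a$. First,
$$
\mathbb E\,\mathrm{Var}(A_D\mid\bar V)\le\frac1n\mathbb E\Big\{(v^\top X)^2+\frac{K^2\|X\|^2}{n}\Big\}^d\le \frac Cn\Big(1+\frac pn\Big)^d.
$$
Second,
$$
\mathbb E(A_D\mid\bar V)=\sum_{S\subset D}\Big\langle B_{|S|},\bigotimes_{a\in S}\eta_a\Big\rangle,\qquad
B_l=\mathbb E\{w(R)(v^\top X)^{d-l}X^{\otimes l}\}.
$$
A term with $|S|=l\ge1$ has variance at most $(K^2/n)^l\|B_l\|^2$. For any scalar variable $h$, we have $\|\mathbb E(hX)\|\le K\|h\|_2$. Applying this to the last index of $B_l$ gives
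$$
\|B_l\|^2\le K^2\,\mathbb E\{(v^\top X)^{2(d-l)}\|X\|^{2(l-1)}\}\le Cp^{l-1}.
$$
The variance of that term is thus at most $Cp^{l-1}/n^l\le Cr_N$. ∎

*Proof of Theorem 2.1.* We may assume $r_N\le1$. Under $\mathbb H_0$, $\xi$ is independent of $(M,R)$. The variable $v'^\top(\xi+\mathrm i\zeta)$ is rotation invariant in the complex plane, so its moments of positive order vanish. It follows that
$$
\mathbb E\{w(R)W_m(X;v',\dots,v')\}=\mathbb E\{w(R)(v'^\top M)^m\}.
$$
Hence $H(w,v')\succeq0$ for every $v'$.

For $j=1$, the quadratic form of $H(w,v')$ at $(a,b)$ is
$$
\mathbb E\big[w(R)\{(a+bv'^\top X)^2-\lambda b^2\|v'\|^2\}\big].
$$
Conditioning on $(Z,\epsilon)$ shows that this is nonnegative whenever $\mathrm{Cov}(X\mid Z)\succeq\lambda I_p$.

In either case, rejection implies that $\|\hat H(w_l)-H(w_l,v)\|>l\,r_N^{1/4}$ for some $l$. Lemma S2 and Chebyshev's inequality give $\mathbb E\phi_j\le Cr_N^{1/2}\sum_l l^{-2}$. ∎

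*Proof of Theorem 2.2.* There are $x_0$ and $Q$ of degree at most $j$ with $L_{x_0}^{\theta,\kappa}(Q^2)<0$. By continuity, the same inequality holds on the support of some $w_l$. Thus the matrix
$$
D(\kappa_*)=\Big\{\int w_l(x)f_\theta(x)L_x^{\theta,\kappa_*}(y^{a+b})\,dx\Big\}_{0\le a,b\le j}
$$
is not positive semidefinite at $\kappa_*=\kappa$. By (S.3), it is not positive semidefinite at any $\kappa_*\in[0,\kappa]$.

First suppose that $\hat g=g$, so that the residual is $R^*=X^\top\beta+\epsilon$. By Stein's identity, $v$ equals
$$
v^*=c_\theta\Sigma\beta,\qquad c_\theta=\mathbb E\,\mathrm{sech}^2(R^*)>0.
$$
Put $\varsigma=v^{*\top}\Sigma\beta$, which lies in $[c_\theta\lambda\theta^2,\,c_\theta K^2\theta^2]$. Let $\kappa_*$ be the ratio in (2.4), so that $v^{*\top}(\Sigma-\lambda I_p)v^*=\kappa_*\varsigma^2$. Exponential tilting of $X$ gives
$$
\sum_m\frac{z^m}{m!}\mathbb E\{w_l(R^*)W_m(X;v^*,\dots,v^*)\}
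=e^{\kappa_*\varsigma^2z^2/2}\int w_l(x)f_\theta(x-\varsigma z)\,dx.
$$
The population matrix $H^*$ therefore has entries $\varsigma^{a+b}D(\kappa_*)_{ab}$. Since $(\varsigma,\kappa_*)$ ranges over a compact set, $\mathrm{eig}_{\min}(H^*)\le-3c_1$ for a constant $c_1>0$.

For general $\hat g$, put $\delta=\|\hat g(Z)-g(Z)\|_2$. Since $\tanh$ is 1-Lipschitz, $\|v-v^*\|\le K\delta$. The weight $w_l$ is Lipschitz, and $W_m(x;v',\dots,v')$ is a polynomial in $v'^\top x$ and $\|v'\|^2$. Hölder's inequality gives, for bounded $\|v'\|$,
$$
\|H(w_l,v')-H^*\|\le C(\delta+\|v'-v^*\|). \tag{S.5}
$$
Hence $\mathrm{eig}_{\min}\{H(w_l,v)\}\le-2c_1$ if $\delta\le\delta_0$.

If $r_N$ is below a suitable constant, then $l\le N$ and $l\,r_N^{1/4}<c_1$. Acceptance then forces $\|\hat H(w_l)-H(w_l,v)\|>c_1$. By Lemma S2, this has probability at most $Cr_N$. For larger $r_N$ the claim is trivial after increasing $C$. ∎

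*Proof of Theorem 2.3.* Condition also on $\mathcal B_1$. Since $\|\tilde v\|\le1$, the estimated matrix has mean $H(w,\tilde v)$, and its entries have variance at most $C/N$. The null bound follows as in Theorem 2.1.

Under the alternative, the coordinates of $\tanh(R)X$ are sub-Gaussian with an absolute constant. With probability tending to one, every coordinate of $\bar V_1-v$ is at most $t_N/2$ in absolute value. On this event, the thresholding error in coordinate $a$ is at most $\min(|v_a|,3t_N/2)$.

Now $v^*$ is $s$-sparse, $\|v^*\|\le1$ and $\|v-v^*\|\le\delta$. Therefore $\|\tilde v-v^*\|\le 2\delta+2\sqrt s\,t_N$. The conclusion follows from (S.5) as above. ∎

### S3 Comparison of two hidden-direction mixtures

**Lemma S3.** *Fix $J\ge1$ and suppose that $\lfloor(p-1)/J\rfloor\ge2N+6$. Let $S$ be an $N\times N$ standard Wishart matrix with $p-1$ degrees of freedom. Let $\psi$ be a measurable function on symmetric matrices with $|\psi|\le1$. Then $G(A)=\mathbb E\psi(S+A)$ is $J$ times continuously differentiable, and*
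$$
\sup_A\|\nabla^mG(A)\|\le C_Jp^{-m/2},\qquad1\le m\le J.
$$

The norm here is that of the whole derivative tensor, and the constant does not depend on $N$.

*Proof.* Write $S=S_1+\dots+S_J$, where the $S_a$ are independent Wishart matrices, each with at least $\lfloor(p-1)/J\rfloor$ degrees of freedom.

Consider a summand with $d$ degrees of freedom. Its density $\rho$ is proportional to $\det(S_a)^\nu e^{-\mathrm{tr}(S_a)/2}$ on the positive cone, where $\nu=(d-N-1)/2\ge3$. Extended by zero, $\rho$ is twice continuously differentiable, with integrable derivatives.

Let $\Gamma_a=-\nabla\log\rho(S_a)$. For symmetric $B$, the information identity gives
$$
\mathbb E\langle\Gamma_a,B\rangle^2=\nu\,\mathbb E\,\mathrm{tr}(S_a^{-1}BS_a^{-1}B)\le\nu\,\mathrm{tr}(B^2\,\mathbb ES_a^{-2}).
$$
The inverse Wishart moment formula (von Rosen, 1988) states that
$$
\mathbb ES_a^{-2}=\frac{d-1}{(d-N)(d-N-1)(d-N-3)}I_N.
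$$
Since $d\ge2N+6$, we obtain $\mathbb E\langle\Gamma_a,B\rangle^2\le2\|B\|^2/d\le C_J\|B\|^2/p$.

The function $G$ is a convolution of $\psi$ with the $J$ reflected densities. Placing one derivative on each of the first $m$ densities gives
$$
\nabla^mG(A)=\mathbb E\{\psi(S+A)\,\Gamma_1\otimes\dots\otimes\Gamma_m\}.
$$
By independence, the second-moment operator of $\Gamma_1\otimes\dots\otimes\Gamma_m$ is the tensor product of those of the $\Gamma_a$. Its operator norm is at most $(C_J/p)^m$. Take the inner product with any unit tensor and apply the Cauchy–Schwarz inequality. ∎

**Lemma S4.** *Let $k\ge2$. Let $(T^0,R)$ and $(T^1,R)$ be two pairs with the same law of $R$. Suppose that $T^0$ and $T^1$ have all moments and that*
$$
\mathbb E\{(T^0)^m\mid R\}=\mathbb E\{(T^1)^m\mid R\},\qquad 0\le m<k.
$$
*For $b\in\{0,1\}$, draw $u$ uniformly from the unit sphere of $\mathbb R^p$. Independently draw $N$ copies $(T_i,R_i)$ of $(T^b,R)$ and $N$ vectors $\xi_i\sim N(0,I_p)$. Put*
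$$
X_i=T_iu+(I_p-uu^\top)\xi_i,
$$
*and let $\mathbb Q_b$ be the law of $(X_i,R_i)_{i\le N}$. Then*
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le C(N^{k+1}/p^k)^{1/4},
$$
*where $C$ depends only on $k$ and the laws of the two pairs.*

*Proof.* We may assume that $\omega=N^{k+1}/p^k$ is below a small constant. Then $p/N$ is large, and Lemma S3 applies with $J=2k$. In this proof $T$ and $R$ denote vectors of length $N$.

*Step 1: reduction to the Gram matrix.* The design matrix has the law of $[T,\Xi]O$. Here $\Xi$ is an $N\times(p-1)$ standard normal matrix and $O$ is Haar orthogonal, and they are independent of each other and of $(T,R)$. Given $[T,\Xi]$, the law of the design matrix depends only on $TT^\top+\Xi\Xi^\top$. Hence, for any test $\phi$,
$$
\mathbb E(\phi\mid T,R)=G_R(TT^\top),
$$
where $G_R$ has the form in Lemma S3 and does not depend on $b$.

*Step 2: interpolation.* Given $R$, let the $T_i$ be independent. Let $T_i$ have the conditional law of $T^1$ with probability $t$, and that of $T^0$ otherwise. Then $\Phi(t)=\mathbb EG_R(TT^\top)$ is a polynomial in $t$, and it suffices to bound $\Phi'(t)$ on $[0,1]$.

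Let $T_i^0$ and $T_i^1$ be fresh draws from the two conditional laws, independent of $T$ given $R$. Put $s_i^b=T_i^b-T_i$. Adding $s$ to the $i$th coordinate of $T$ changes $TT^\top$ by
$$
A_i(s)=s(e_iT^\top+Te_i^\top)+s^2e_ie_i^\top,
$$
where $e_i$ is the $i$th basis vector. Therefore
$$
\Phi'(t)=\sum_{i=1}^N\mathbb E\big[G_R\{TT^\top+A_i(s_i^1)\}-G_R\{TT^\top+A_i(s_i^0)\}\big].
$$

*Step 3: expansion at a common point.* Expand all $N$ summands at the same point $TT^\top$, up to order $2k-1$. We have $\|A_i(s)\|\le2|s|\|T\|+s^2$ and $\mathbb E\|T\|^{2m}\le C_mN^m$. By Lemma S3, the total remainder is at most $CNp^{-k}N^k=C\omega$.

Define
$$
d_{i,m}=\mathbb E\{(s_i^1)^m-(s_i^0)^m\mid T,R\}.
$$
Moment matching gives $d_{i,m}=0$ for $m<k$. For every $m$, we also have $\mathbb Ed_{i,m}^2\le C_m$.

Conditionally on $(T,R)$, the Taylor term of order $m$ is a sum of $2^m$ expressions of the form
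$$
\frac1{m!}\Big\langle\nabla^mG_R(TT^\top),\ \sum_{i=1}^N d_{i,m+l}\,(D_1e_i)\otimes\dots\otimes(D_me_i)\Big\rangle. \tag{S.6}
$$
Here $l$ of the linear maps $D_a$ equal $x\mapsto\mathrm{diag}(x)$, which has operator norm 1. The other $m-l$ equal $x\mapsto xT^\top+Tx^\top$, which has operator norm at most $2\|T\|$.

The sum over $i$ in (S.6) is the image of $\sum_id_{i,m+l}\,e_i^{\otimes m}$ under $D_1\otimes\dots\otimes D_m$. Its norm is thus at most
$$
(2\|T\|)^{m-l}\Big(\sum_id_{i,m+l}^2\Big)^{1/2}.
$$
This produces a factor $\sqrt N$, where bounding each observation separately would give $N$.

Put $\varrho=\max(N/p,\,p^{-1/2})\le1$. The expression (S.6) vanishes unless $m+l\ge k$. In that case, Lemma S3 and the Cauchy–Schwarz inequality bound its expected absolute value by
$$
C\sqrt N\,(N/p)^{(m-l)/2}p^{-l/2}\le C\sqrt N\,\varrho^{(m+l)/2}\le C(N\varrho^k)^{1/2}.
$$
Finally, $N\varrho^k=\max(\omega,\,Np^{-k/2})\le\omega^{1/2}$. Hence $|\Phi'(t)|\le C\omega^{1/4}$. ∎

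### S4 Proof of Theorem 3.1

*Step 1: a confounded pair.* For part (i), choose $\theta'<\theta$ and $\kappa'<\kappa$ with $k(\theta',\kappa')\ge k$. Take $(A,U)$ from Lemma S1 with $2j=k$, and put $\sigma_0^2=\theta^2-\theta'^2$. With independent $\epsilon_0\sim N(0,\sigma_0^2)$ and $\zeta\sim N(0,1)$, define
$$
T^0=\theta A+\sqrt\lambda\,\zeta,\qquad R=U+\epsilon_0.
$$
Then $R$ has density $f_\theta$. By (S.4), $\mathbb E(A^m\mid R=x)=L_x^{\theta,\kappa}(y^m)$ for $m<k$. Since $\kappa+\lambda/\theta^2=\theta^{-2}$, (S.3) and (S.2) give
$$
\mathbb E\{(T^0)^m\mid R=x\}=\mathbb E(T^m\mid\theta T+\epsilon=x),\qquad m<k. \tag{S.7}
$$

For a unit vector $u$, let $\eta\sim N\{0,I_p-(1-\lambda)uu^\top\}$ be independent of everything else. Set
$$
X=\theta Au+\eta,\qquad Y=g(Z)+U+\epsilon_0. \tag{S.8}
$$
Let $\tilde P_u$ be the law of $(X,Z,Y)$ when $Z$ is independent of $(A,U)$.

Under both $\tilde P_u$ and $P_{\theta u}$, the covariate $Z$ is independent of $(X,Y-g(Z))$. By (S.7) and Lemma S4,
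$$
\bar\pi(\phi)\le\sup_u\mathbb E_{\tilde P_u}\phi+C(N^{k+1}/p^k)^{1/4}. \tag{S.9}
$$

*Step 2: hiding the pair in $Z$.* Let $V$ be the probability integral transform of the first coordinate of $Z$, so that $V$ is uniform. Choose a measurable map $\chi:[0,1)\to\mathbb R^2$ that sends the uniform law to the law of $(A,U)$. For an integer $B$ and shifts $a_0,\dots,a_{B-1}\in[0,1)$, use (S.8) with
$$
(A,U)=\chi\big((BV+a_{\lfloor BV\rfloor})\bmod1\big).
$$
For every choice of shifts, $(A,U)$ has its original law and is a function of $Z$. Thus (S.8) is a null law with $g_0=g+U$.

Assumption 2.1 holds because $\mathrm{Cov}(\eta)\succeq\lambda I_p$. Assumption 2.2 holds because $A$ has all moments. Also $\mathbb EU^4<\infty$.

Now draw the shifts independently and uniformly. The values $\lfloor BV_i\rfloor$, $i\le N$, are distinct with probability at least $1-N^2/B$. On this event, and conditionally on $Z_1,\dots,Z_N$, the pairs $(A_i,U_i)$ are independent with their original law. The mixture over the shifts is therefore within $N^2/B$ of $\tilde P_u^{\otimes N}$ in total variation.

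Letting $B\to\infty$ shows that $\mathbb E_{\tilde P_u}\phi$ is at most the supremum of the rejection probability over these null laws.

Finally, replace the function $U$ in the equation for $Y$ by an infinitely differentiable function that is close to it in $L_4$. Since $\epsilon_0$ is normal, the change in total variation can be made arbitrarily small. Let $\mathcal N$ consist of the laws obtained with $L_4$ approximation error at most 1. Then (S.9) gives (3.1).

*Step 3: part (ii).* By Theorem 3.2(i), proved below, $F=F_0*N(0,\kappa^{-1}-\theta^2)$. Take $A\sim N(0,\kappa)$, $U=A/\kappa$ and $\epsilon_0\sim F_0$. The pair $(T^0,U)$ is then normal, with variances $1$ and $\kappa^{-1}$ and covariance $\theta$.

Hence $(T^0,U+\epsilon_0)$ has exactly the law of $(T,\theta T+\epsilon)$, so $\tilde P_u=P_{\theta u}$. The hiding argument of Step 2 completes the proof. ∎

### S5 Proof of Theorem 3.2

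*Part (i).* Suppose that $k=\infty$. Hamburger's theorem states that a sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a positive measure. Let $\nu$ be such a measure for $\{\Psi^{(m)}(0)\}_{m\ge0}$.

The function $\Psi$ is entire. Summing its even Taylor terms shows that $\int\cosh(xy)\,\nu(dy)<\infty$, and hence $\Psi(x)=\int e^{xy}\nu(dy)$. It follows that $f_\theta$ is a location mixture of normal densities with variance $1/\kappa$. Dividing characteristic functions gives $F=F_0*N(0,\kappa^{-1}-\theta^2)$, where $\kappa^{-1}-\theta^2=\theta^2\lambda/(1-\lambda)$.

Conversely, such a representation makes $\Psi$ the Laplace transform of a positive measure. All matrices in (2.3) are then positive semidefinite.

*Part (ii).* From now on, write $R=\theta T+\epsilon$. By (S.1) and (S.2),
$$
L_x^{\theta,\kappa}\{P(\theta y)\}=\mathbb E\{P(T+\mathrm i\sqrt\lambda\,\zeta)\mid R=x\}. \tag{S.10}
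$$
In particular, $\theta^2\det H_1(x)=\mathrm{Var}(T\mid R=x)-\lambda$.

For normal errors, this conditional variance is $\sigma^2/(\sigma^2+\theta^2)$, which is below $\lambda$ under the stated condition. For bounded errors, the conditional law of $\epsilon$ concentrates at the right end of its support as $x\to\infty$. Thus $\mathrm{Var}(T\mid R=x)=\theta^{-2}\mathrm{Var}(\epsilon\mid R=x)\to0$. In both cases $k=2$, and hence $k_-=2$.

*Part (iii).* The conditional density of $T$ given $R=x$ is proportional to $\varphi_1(t)b_x(t)$, where
$$
b_x(t)=e^{|x|-|x-\theta t|}\le e^{\theta|t|}.
$$
By dominated convergence, $H_j(x)$ extends to $x\in[-\infty,\infty]$ and is jointly continuous in $(x,\theta,\kappa)$. At $x=\pm\infty$ it is the moment matrix of $N(\pm1,\kappa)$, which is positive definite for $\kappa>0$. Therefore
$$
\Lambda_j(\theta,\kappa)=\min_{x\in[-\infty,\infty]}\mathrm{eig}_{\min}\{H_j(x)\}
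$$
is continuous.

We claim that, for $\kappa>0$, $\Lambda_{j+1}\ge0$ implies $\Lambda_j>0$. Let $\tau_j(x)$ be the determinant of the matrix in (2.3), with $\tau_{-1}=1$. The Desnanot–Jacobi identity gives
$$
\tau_j\tau_j''-(\tau_j')^2=\tau_{j+1}\tau_{j-1}\ge0.
$$
The function $\tau_j$ is analytic and is positive for large $|x|$. Near a zero $x_0$ of order $m$, the left side would be asymptotic to $-mc^2(x-x_0)^{2m-2}$ with $c\ne0$. This is impossible. Hence $\tau_j$ has no zeros, which proves the claim.

Fix $\theta$. By (S.3) and continuity, $\{\kappa\ge0:\Lambda_j\ge0\}$ is a half-line $[\kappa_j,\infty)$. By (S.2), $\kappa_j\le\theta^{-2}$. We have $\kappa_0=0$, and $\kappa_1>0$ because a density on $\mathbb R$ cannot be log-convex. Applying the claim at $\kappa_{j+1}$ gives $\kappa_j<\kappa_{j+1}$.

The characteristic function of $F$ is $(1+t^2)^{-1}$, so $F$ has no nondegenerate normal component. Part (i) then gives $\kappa_j\to\theta^{-2}$.

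For $\kappa_{j-1}<\kappa<\kappa_j$, we have $\Lambda_j<0$, and Lemma S1 gives $\Lambda_{j-1}>0$. Both inequalities persist in a neighbourhood of $(\theta,\kappa)$. Hence $k=k_-=2j$. Set $\lambda_j=1-\theta^2\kappa_j$.

*Part (iv).* Let $h_m$ be the orthonormal Hermite polynomials. If $P(s)=\sum_mc_mh_m(s/\sqrt{1-\lambda})$, then (S.10) becomes
$$
L_x^{\theta,\kappa}\{P(\theta y)\}=\sum_mc_m(1-\lambda)^{-m/2}\,\mathbb E\{h_m(T)\mid R=x\}. \tag{S.11}
$$

For the lower bound on the index, take $P=Q^2$ with $\deg Q\le j$. Gaussian hypercontractivity states that $\|Q\|_4\le3^{j/2}\|Q\|_2$ under a normal law. It gives $(\sum_mc_m^2)^{1/2}\le3^jc_0$. For $\theta\le1$, we also have $\|b_x(T)-1\|_2\le C\theta$ uniformly in $x$. Multiplying (S.11) by $\mathbb Eb_x(T)>0$ and applying the Cauchy–Schwarz inequality yields
$$
\mathbb Eb_x(T)\cdot L_x^{\theta,\kappa}\{Q^2(\theta y)\}\ge c_0\Big\{1-C\theta\Big(\frac3{1-\lambda}\Big)^j\Big\}.
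$$
Apply this at $(\theta/2,\kappa/2)$, where $1-\lambda$ is replaced by $(1-\lambda)/8$. We obtain $k_->2j$ whenever $\theta\le1$ and $C\theta\{24/(1-\lambda)\}^j\le1$.

For the upper bound, suppose that $k>2j$. Then $L_x(Q)^2\le L_x(Q^2)$ for all $Q$ of degree at most $j$. Take $Q(y)=h_j(\theta y/\sqrt{1-\lambda})$ and integrate against $f_\theta$. By (S.11),
$$
\mathbb E\big[\mathbb E\{h_j(T)\mid R\}^2\big]\le(1-\lambda)^j.
$$
On the other hand, for $t=\sqrt j/\theta$, the left side is at least
$$
\big|\mathbb E\{h_j(T)e^{\mathrm itR}\}\big|^2=\frac{j^je^{-j}}{j!}\Big(1+\frac j{\theta^2}\Big)^{-2}\ge\frac1{e\sqrt j}\Big(1+\frac j{\theta^2}\Big)^{-2}.
$$
These two bounds contradict each other when $\theta\ge(1-\lambda)^{j/8}$ and $j\ge j_0(\lambda)$. Hence $k\le2j$ in that range. ∎

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

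Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B., and Wang, Y. (2020). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. arXiv:2010.13679.

Chen, J., Li, Q., and Chen, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. *Biometrika*, 110:83–99.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49:362–378.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

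Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics*, 17:722–740.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Schmüdgen, K. (2017). *The Moment Problem*. Springer.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48:1514–1538.

Shi, H., Sun, B., Yang, W., and Guo, X. (2023). Tests for ultrahigh-dimensional partially linear regression models. arXiv:2304.07546.

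Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15:97–109.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007.

Yang, W., Guo, X., and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.

Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *Journal of the American Statistical Association*, 106:260–274.

Zhu, Y. and Bradic, J. (2017). Breaking the curse of dimensionality in regression. arXiv:1708.00430.
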